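# Learning from Noisy Side Information Beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a model trained on $n$ noisy pairwise constraints can match the model trained on the correct constraints. For the generalized maximum entropy model, Yang, Jin and Jain proved a rate of $n^{-1/2}$, and later work on label noise retains this rate. We show that it can be improved, because the constraints describe one partition of $N$ data points. With two classes, a fixed noise level and any set of pairs, we obtain the rate $\sqrt{\min(N,n)}/n$, and prove that it is optimal up to a constant. With any fixed number of classes, this rate is attained up to a logarithm when the two members of each pair are drawn independently from one distribution. For general pair distributions, a third class changes the optimal rate to $\min(N,\sqrt n)^{1-o(1)}/n$. We also give a polynomial-time method for two classes that is less sensitive to misestimated noise rates.

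## 1. Introduction

Side information tells a learner which pairs of data points share a class and which do not. It is used in metric learning, kernel learning and clustering, and it often comes from unreliable sources. Yang et al. (2010) proposed a generalized maximum entropy model for this setting. Their main result, Theorem 6 of that paper, compares the model $\widehat p$ trained on $n$ noisy constraints with the model $p$ trained on the same pairs with correct labels. With probability $1-\delta$,

$$\|\widehat p-p\|_\infty\le \frac{4m\kappa^2}{\gamma c}\sqrt{\frac8n\ln\frac{8m}{\delta}}. \tag{1}$$

Here there are $m$ features, each bounded by $\kappa$, the regularization parameter is $\gamma$, and $c\in(0,1]$ measures the reliability of a constraint.

This analysis corrects each constraint separately. Yet the correct labels are tied together, since they come from a class assignment of the $N$ data points. We determine how much this fact is worth. The table gives the error at fixed confidence, in units of $R^2/\gamma$, where $R^2\le m\kappa^2$ is the largest squared norm of a feature vector. The learner can always fall back on the rate $1/(c\sqrt n)$, so each entry should be capped at that value.

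| Classes | Pairs | Upper bound | Lower bound |
|---|---|---|---|
| $2$ | arbitrary | $\sqrt{N\ln(2/c)}/(c^2n)$ | $\sqrt N/(c^2n)$ |
| $K$ | i.i.d. members | $K\sqrt N\ln N/(c^2n)$ | |
| $K\ge3$ | arbitrary | $N\ln K/(c^2n)$ | $N^{1-o(1)}/(c^2n)$ |

For example, with two classes, fixed $c$, and every pair observed once, the rate improves from $n^{-1/2}$ to $n^{-3/4}$. The first row requires no connectivity, no class balance and no relation between features and classes. It has no factor $\ln N$, so it gives a gain even when the constraints are too sparse to recover the classes exactly.

Section 2 discusses earlier work. Section 3 presents the upper bounds, Section 4 the lower bounds, and Section 5 concludes. Complete proofs appear in the supplementary material at the end.

## 2. Related Work

We discuss work on learning under label noise, and then work on noisy measurements on graphs.

### 2.1. Learning from Noisy Labels and Noisy Pairs

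**Noisy labels.** Natarajan et al. (2013) construct unbiased versions of general losses. Gao et al. (2016) and Patrini et al. (2016) use the fact that the logistic loss depends on the labels only through their weighted feature sum, which they estimate without bias. Song et al. (2020) compare convex and likelihood-based estimators in a well-specified logistic model. These analyses treat the labels as unrelated and give estimation errors of order $n^{-1/2}$. Routine vector concentration replaces $m\kappa^2$ in (1) by $R^2$ and removes $m$ from the logarithm. We regard this dimension-free bound as known and use it as the benchmark.

**Noisy pairs.** Dan et al. (2021) apply loss correction to similar and dissimilar pairs. Yu & Liu (2026) find minimax rates for the entropy of the class proportions when all pairs are judged by a weak channel. Our target depends on arbitrary pair features and on an arbitrary set of pairs.

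### 2.2. Noisy Measurements on Graphs

**Recovering the classes.** Abbe et al. (2014) and Chen et al. (2016) give conditions for exact recovery from noisy edge measurements. Globerson et al. (2015) obtain approximate recovery on grids by counting cuts. Mazumdar & Saha (2017) identify large clusters and then place points by voting, a scheme we adapt in Theorem 5. The classes may not be recoverable in our setting, and Theorem 3 instead removes the bias caused by decoding errors. It uses the gauge symmetry familiar from spin glasses (Nishimori, 1981).

**Counting cuts.** Deleting a few edges so that the rest has few small cuts is a device from sparsification (Benczúr & Karger, 1996; Khanna et al., 2024). The resulting counts are powers of $N$, which would cost us a logarithm. Easo et al. (2025) prove exponential bounds on the number of minimal cutsets in certain infinite graphs. Their work motivated Lemma 4, which we prove by a different argument. We sum over families of cuts in the manner of Kotecký & Preiss (1986).

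**Lower bounds.** We use the second-moment method (Ingster & Suslina, 2003) and the graphs of Ruzsa & Szemerédi (1978). Hiding an induced matching in such a graph is a standard idea in streaming lower bounds (Goel et al., 2012).

## 3. Learning from Noisy Side Information

We first reduce the problem to estimating one vector. We then construct the improved estimators, and finally consider computation and inaccurate noise rates.

### 3.1. Notations

Let $\mathcal D\subseteq\mathcal X$ consist of $N$ points with an unknown class assignment $z:\mathcal D\to\{1,\dots,K\}$. The number $2\le K\le N$ is known, and classes may be empty. We observe pairs $(\mathbf x_i^1,\mathbf x_i^2)$ of points of $\mathcal D$ with noisy labels $\widehat y_i\in\{\pm1\}$, for $i=1,\dots,n$. The correct label $y_i=y_i(z)$ is $+1$ if the two points share a class and $-1$ otherwise. The *constraint graph* $G$ is the multigraph on $\mathcal D$ whose $i$th edge is the $i$th pair.

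The feature map is $\mathbf k:\mathcal X\times\mathcal X\to\mathbb R^m$. We write $\mathbf k_i=\mathbf k(\mathbf x_i^1,\mathbf x_i^2)$ and $R=\sup\|\mathbf k\|$, using the Euclidean norm. The distance $\|\widehat p-p\|_\infty$ is the supremum of $|\widehat p(y|\mathbf x^1,\mathbf x^2)-p(y|\mathbf x^1,\mathbf x^2)|$ over all arguments. For $\delta\in(0,1)$, put

$$q=2+\ln(1/\delta),\qquad \Lambda=q+\ln N.$$

We write $\sigma(u)=1/(1+e^{-u})$. The letter $C$ denotes positive absolute constants.

### 3.2. The Generalized Maximum Entropy Model

For $\mathbf s\in\mathbb R^m$, define $p_{\mathbf s}(y|\mathbf x^1,\mathbf x^2)=\sigma(y\lambda_{\mathbf s}^\top\mathbf k(\mathbf x^1,\mathbf x^2))$, where

$$\lambda_{\mathbf s}=\arg\min_\lambda\ \frac\gamma2\|\lambda\|^2+\frac1n\sum_{i=1}^n\ln\Big(2\cosh\frac{\lambda^\top\mathbf k_i}2\Big)-\frac{\lambda^\top\mathbf s}{2n}. \tag{2}$$

At $\mathbf s^*=\sum_i y_i\mathbf k_i$, this is regularized logistic regression. By Proposition 2 of Yang et al. (2010), $p=p_{\mathbf s^*}$ is the generalized maximum entropy model trained on perfect side information. The following is a form of their Theorem 5.

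**Proposition 1.** *For every $\mathbf s$, we have $\|p_{\mathbf s}-p\|_\infty\le R\|\mathbf s-\mathbf s^*\|/(8\gamma n)$.*

All our learners solve (2). They differ only in their estimate of $\mathbf s^*$.

### 3.3. Faster Learning from Noisy Side Information

**Assumption 1.** *(1.a) Given the pairs and the classes, the noisy labels are independent. Each is correct with probability $c_+$ if $y_i=+1$, and with probability $c_-$ if $y_i=-1$. (1.b) The values $c_+,c_-$ are known. (1.c) $c=c_++c_--1>0$.*

This is the noise model of Yang et al. (2010). We do not require i.i.d. pairs unless we say so, and bounds for fixed pairs apply to random pairs by conditioning. Let

$$d=c_+-c_-,\qquad t_i=(\widehat y_i-d)/c.$$

Then $\mathrm E\,t_i=y_i$, and $t_i$ ranges over an interval of length $2/c$. The model in (1) is obtained from the estimate $\sum_it_i\mathbf k_i$. Another option is to fit a class assignment and use its labels, which can be analyzed as in Angluin & Laird (1988). These two standard methods give the following baseline.

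**Proposition 2.** *Under Assumption 1, for every $K$ and $G$ there is a learner such that, with probability at least $1-\delta$,*

$$\|\widehat p-p\|_\infty\le \frac{CR^2}{\gamma}\min\Big\{\frac{\sqrt q}{c\sqrt n},\ \frac{N\ln K+q}{c^2n}\Big\}.$$

The second term is of little help unless pairs are repeated, since distinct pairs number at most $N^2$. Our main theorem replaces $N$ by $\sqrt N$.

**Theorem 3.** *Let $K=2$. Under Assumption 1, for every $G$ there is a learner such that, for every class assignment, with probability at least $1-\delta$,*

$$\|\widehat p-p\|_\infty\le \frac{CR^2}{\gamma}\min\Big\{\frac{\sqrt q}{c\sqrt n},\ \frac{\sqrt{Nq\ln(q/c)}+q}{c^2n}\Big\}.$$

For fixed $c$ and $\delta$, the gain over the benchmark is of the order of the square root of the average degree of $G$.

The learner uses $t_i$ on a small set $F$ of constraints and decodes the others jointly. It then rescales each decoded label to make it exactly unbiased. The difficulty is that decoding errors can be strongly correlated. We control them by choosing $F$ with the next lemma.

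A *cut* is the set of edges between a vertex set and its complement. A *bond* is a minimal nonempty cut. A *maximal forest* consists of a spanning tree in each component. For an edge $i$ of a graph $H$, let $\rho_i$ be the fraction of maximal forests of $H$ that contain $i$. Thus $\rho_i\le1$ and $\sum_i\rho_i\le N$.

**Lemma 4.** *Let $a,\beta\in(0,1)$. Every multigraph $G$ on $N$ vertices has an edge set $F$ with $|F|\le\frac{2N}a\ln\frac4{a\beta}$ such that every edge $i$ of $H=G-F$ satisfies*

$$\sum_{\text{bonds }B\text{ of }H:\ i\in B}e^{-a|B|}\le\beta\rho_i.$$

With more classes, a similar improvement holds under a common sampling scheme.

**Theorem 5.** *Let $K$ be arbitrary. Suppose the $2n$ points $\mathbf x_i^1,\mathbf x_i^2$ are drawn independently from an unknown distribution $\nu$ on $\mathcal D$. Under Assumption 1, there is a learner such that, with probability at least $1-\delta$,*

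$$\|\widehat p-p\|_\infty\le\frac{CR^2}{\gamma}\cdot\frac{K\sqrt N\,\Lambda}{c^2n}.$$

No lower bound on the mass of a class or a point is needed. Section 4 shows that the sampling condition cannot simply be dropped.

### 3.4. Optimization and Inaccurate Noise Rates

The learners in Theorems 3 and 5 use exhaustive search. For two classes, a semidefinite program suffices at the cost of logarithmic factors. It also works with estimated noise rates.

**Theorem 6.** *Let $K=2$ and assume (1.a) and (1.c). Suppose we are given $\widehat c_+,\widehat c_-\in[0,1]$ with $\Delta=\max_\pm|\widehat c_\pm-c_\pm|\le c/4$. For every $G$, one can compute in polynomial time an estimate $\mathbf s$ such that, with probability at least $1-\delta$,*

$$\|p_{\mathbf s}-p\|_\infty\le\frac{CR^2}{\gamma}\cdot\frac{\sqrt{qf}+\Delta f}{cn},\qquad f=\min\Big\{n,\ \frac{N\Lambda\ln(\Lambda/c)}{c^2}\Big\}.$$

Theorem 7 of Yang et al. (2010) has a term proportional to $\Delta$ that does not decrease with $n$. Here that term carries the factor $f/n$. The learner therefore converges to $p$ as the constraints become dense, even if the noise rates stay wrong by a fixed amount.

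## 4. Lower Bounds

The lower bounds hold with i.i.d. pairs, which is the setting of (1), and for every amount of regularization. They apply to all learners, whether or not these solve (2).

**Theorem 7.** *There are absolute constants $C,L_0$ with the following property. Let $c_+=c_-=(1+c)/2$ with $0<c\le1/2$. Define*

$$L=\min\{\sqrt N,c\sqrt n\},\quad L'=L\qquad\text{if }K=2,$$

$$L=\min\{N,c\sqrt n\},\quad L'=Le^{-C(\ln L)^{2/3}}\qquad\text{if }K\ge3,$$

*and assume $L\ge L_0$. For all $R,\gamma>0$, there are a set of $N$ points, a feature map with $m=2$ and $\sup\|\mathbf k\|=R$, and a distribution of pairs, such that every learner given $n$ i.i.d. noisy constraints satisfies*

$$\|\widehat p-p\|_\infty\ge\frac1C\min\Big\{1,\ \frac{R^2}{\gamma}\cdot\frac{L'}{c^2n}\Big\}$$

*with probability at least $1/5$ for some class assignment. The learner may know the distribution of pairs.*

**Two classes.** At confidence $9/10$, Theorem 3 and the trivial bound $1$ match this lower bound in $N,n,R,\gamma$ and $c$, up to a factor $C\sqrt{\ln(2/c)}$. For fixed $c\le 1/2$ and large $N,n$, the minimax error is therefore

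$$\Theta\Big(\min\Big\{1,\ \frac{R^2}{\gamma}\cdot\frac{\sqrt{\min(N,n)}}{n}\Big\}\Big).$$

**Three or more classes.** Proposition 2 is optimal up to a factor $L^{o(1)}\ln K$. In particular, when $n\le N^2/c^2$, the exponent $1/2$ in (1) cannot be improved for general pair distributions. The reason is that a third class can turn a large induced matching positive without changing any other constraint. We construct a random induced matching of nearly linear size that the noise conceals.

## 5. Conclusions

Using the class structure behind pairwise constraints gives faster convergence to the model trained on perfect side information. We determined the optimal rate for two classes, and its exponent for every fixed larger number of classes. A factor $\sqrt{\ln(2/c)}$ remains open for two classes, as does a subpolynomial factor for three or more. We have not given polynomial-time algorithms attaining the bounds of Theorems 3 and 5.

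## Supplementary Material

### A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The objective in (2) is $\gamma$-strongly convex. Subtracting the two optimality conditions gives $\|\lambda_{\mathbf s}-\lambda_{\mathbf s^*}\|\le\|\mathbf s-\mathbf s^*\|/(2\gamma n)$. Now use that $\sigma$ is $1/4$-Lipschitz. ∎

We use the inequality of Rio (2009): for $q\ge2$, real martingale differences $D_j$ satisfy $\|\sum_jD_j\|_{L^q}^2\le(q-1)\sum_j\|D_j\|_{L^q}^2$.

**Lemma 8.** *Let the random vector $Z$ be a function of $s$ independent inputs. Let $Z^{(j)}$ be its value when input $j$ is resampled, and suppose $\mathrm E\|Z-Z^{(j)}\|^q\le D^q$ for all $j$. With probability at least $1-\delta/7$, we have $\|Z-\mathrm EZ\|\le2eD\sqrt{qs}$. If $s=1$, the bound can be replaced by $eD$.*

*Proof.* Put $Y=\|Z-\mathrm EZ\|$. By Jensen's inequality, the increments of the Doob martingales of both $Z$ and $Y$ have $L^q$ norm at most $D$. Orthogonality of the first gives $\mathrm EY\le D\sqrt s$. Rio's inequality for the second gives $\|Y-\mathrm EY\|_{L^q}\le D\sqrt{qs}$. Hence $\|Y\|_{L^q}\le2D\sqrt{qs}$. If $s=1$, Jensen's inequality gives $\|Y\|_{L^q}\le D$ directly. Finally, $\Pr(Y>e\|Y\|_{L^q})\le e^{-q}\le\delta/7$. ∎

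In particular, for a fixed set $I$ of constraints, with probability at least $1-\delta/7$,

$$\Big\|\sum_{i\in I}(t_i-y_i)\mathbf k_i\Big\|\le\frac{4eR}c\sqrt{q|I|}. \tag{3}$$

*Proof of Proposition 2.* The first bound follows from (3) and Proposition 1. For the second, let $\widehat z$ maximize $\sum_it_iy_i(z')$ over assignments $z'$. If $z'$ mislabels the set $I$ of constraints, Hoeffding's inequality gives

$$\Pr(z'\text{ scores at least as high as }z)=\Pr\Big(\sum_{i\in I}t_iy_i\le0\Big)\le e^{-c^2|I|/2}. \tag{4}$$

By a union bound over the $K^N$ assignments, with probability at least $1-\delta$ the assignment $\widehat z$ mislabels at most $2(N\ln K+q)/c^2$ constraints. Apply Proposition 1 to $\sum_iy_i(\widehat z)\mathbf k_i$. The learner uses whichever method has the smaller bound. ∎

### B. Proof of Lemma 4

We use three standard facts. Cuts are closed under symmetric difference. Every cut is a disjoint union of bonds. Deleting a bond splits one component into exactly two, and each edge of the bond joins these two parts.

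Let $\tau(H)$ be the number of maximal forests of $H$, and $\operatorname{comp}(H)$ its number of components. We first show that every edge set $F$ satisfies

$$\ln\frac{\tau(G)}{\tau(G-F)}\le N\ln\frac4a+\frac{a|F|}2. \tag{5}$$

A maximal forest $T$ of $G$ is determined by $T\cap F$ and $T\setminus F$. The number of choices for $T\cap F$ is at most $\sum_{j\le N}\binom{|F|}j\le(2/a)^N(1+a/2)^{|F|}$. The set $T\setminus F$ lies in a maximal forest of $G-F$, so there are at most $2^N\tau(G-F)$ choices for it. This proves (5).

Now choose $F$ to maximize

$$\Psi(F)=\operatorname{comp}(G-F)\ln\frac1\beta-a|F|-\ln\tau(G-F).$$

From $\Psi(F)\ge\Psi(\emptyset)$ and (5) we get $a|F|\le N\ln\frac1\beta+N\ln\frac4a+\frac{a|F|}2$. This is the claimed bound on $|F|$.

For a bond $B$ of $H=G-F$, the inequality $\Psi(F\cup B)\le\Psi(F)$ reads

$$e^{-a|B|}\le\beta\,\frac{\tau(H-B)}{\tau(H)}. \tag{6}$$

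Fix an edge $i$. If $B\ni i$ is a bond and $T$ is a maximal forest of $H-B$, then $T\cup\{i\}$ is a maximal forest of $H$. It determines $T$. It also determines $B$, which is the set of edges of $H$ joining different components of $T$. Hence $\sum_{B\ni i}\tau(H-B)\le\rho_i\tau(H)$. Summing (6) over $B\ni i$ completes the proof. ∎

### C. Proof of Theorem 3

By Proposition 2, it suffices to attain the second term of the minimum. Apply Lemma 4 with $a=c^2/48$ and $\beta=a/(2q^2)$. Then $|F|\le CN\ln(q/c)/c^2$. All cuts and bonds below are those of $H=G-F$. Put $\phi_i=2\beta\rho_i$ and $\phi(J)=\sum_{i\in J}\phi_i$. We have

$$\sum_{B\ni i}2e^{-a|B|}\le\phi_i\le a,\qquad \phi(H)\le N/q^2. \tag{7}$$

**Step 1: an unbiased decoder.** Independently for each $i\in H$, draw a sign $w_i$ with conditional mean $(\widehat y_i-d)/2\in[-1,1]$. Then $w_i=y_i\xi_i$, where the $\xi_i$ are i.i.d. signs with mean $c/2$, whatever the class assignment.

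Let $\check y$ maximize $\sum_{i\in H}(1+3^{-i})w_iy'_i$ over the label vectors $y'$ on $H$ that come from two-class assignments. These vectors are exactly those obtained by flipping $y$ on a cut. The error set $X=\{i:\check y_i\ne y_i\}$ is therefore the cut minimizing

$$\omega(A)=\sum_{i\in A}(1+3^{-i})\xi_i.$$

Distinct edge sets have distinct weights, because a nontrivial combination of the $3^{-i}$ with coefficients $0,\pm1$ is nonzero and smaller than $1/2$ in absolute value. So $X$ is a function of $\xi$ alone.

If a cut $A$ is contained in $X$, then $X\setminus A$ is a cut, and so $\omega(A)\le0$. The integer $\sum_{i\in A}\xi_i$ is then less than $1/2$, hence nonpositive. By Hoeffding's inequality, every cut $A$ satisfies

$$\Pr(A\subseteq X)\le e^{-c^2|A|/8}=e^{-6a|A|}. \tag{8}$$

Let $\pi_i=\Pr(i\in X)$. This number depends only on $H$ and $c$, so the learner can compute it. Since $X$ is a union of bonds, (7) and (8) give $\pi_i\le1/4$. Our estimate is

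$$\mathbf s=\sum_{i\in F}t_i\mathbf k_i+Z,\qquad Z=\sum_{i\in H}\frac{\check y_i}{1-2\pi_i}\mathbf k_i.$$

By construction, $\mathrm EZ=\sum_{i\in H}y_i\mathbf k_i$.

**Step 2: the effect of resampling.** Fix an edge set $J$ and resample $(\xi_i)_{i\in J}$. Let $X'$ be the new error set. Decompose each of $X$ and $X'$ into disjoint bonds by a fixed rule.

Call a family of bonds *attached to $J$* if each member can be reached by a chain of members in which the first meets $J$ and consecutive ones share an edge. The empty family is included. Among the bonds of the two decompositions, let $\mathcal F$ be the largest subfamily attached to $J$, and let $U$ be its union. We claim that

$$X\triangle X'\subseteq U. \tag{9}$$

A bond of either decomposition that is not in $\mathcal F$ is disjoint from $U\cup J$. Hence $X\cap U$, $X'\cap U$, $X\setminus U$ and $X'\setminus U$ are cuts, and the last two avoid $J$. Comparing $X$ with the cut $(X\cap U)\cup(X'\setminus U)$ gives $\omega(X\setminus U)\le\omega(X'\setminus U)$. The weights outside $J$ are unchanged, so the same comparison for $X'$ gives the reverse inequality. Distinct sets have distinct weights, so $X\setminus U=X'\setminus U$. This proves (9).

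**Step 3: an exponential moment.** We show that

$$\mathrm E\,e^{a|X\triangle X'|}\le e^{\phi(J)}. \tag{10}$$

Color a member of $\mathcal F$ red if it occurs in the decomposition of $X$, and blue otherwise. Bonds of one color are disjoint. The red union is a cut inside $X$, and the blue union is a cut inside $X'$. Apply (8) to the larger union, noting that $X'$ has the same law as $X$. A given colored family thus occurs with probability at most $\exp(-3a\sum_{B\in\mathcal F}|B|)$. Using (9) and summing over colorings,

$$\mathrm E\,e^{a|X\triangle X'|}\le\sum_{\mathcal F\text{ attached to }J}\ \prod_{B\in\mathcal F}u(B),\qquad u(B)=2e^{-2a|B|}.$$

Let $W_h(J)$ be the part of this sum over families whose members can all be reached by chains of at most $h$ bonds. We prove $W_h(J)\le e^{\phi(J)}$ for all $J$ by induction, starting from $W_0(J)=1$.

Given a family counted in $W_{h+1}(J)$, take a breadth-first forest of its intersection graph, rooted at the members that meet $J$. The proper descendants of a root $B$ form a family counted in $W_h(B)$. By induction and (7), $W_h(B)\le e^{a|B|}$. Therefore

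$$W_{h+1}(J)\le\prod_{B:\,B\cap J\ne\emptyset}\big(1+u(B)W_h(B)\big)\le\exp\Big(\sum_{i\in J}\sum_{B\ni i}2e^{-a|B|}\Big)\le e^{\phi(J)}.$$

Taking $h$ large proves (10).

**Step 4: concentration.** Partition the edges of $H$ into blocks $J$ with $\phi(J)\le1$. If $\phi(H)\le1$, use one block. Otherwise, add edges in order and close a block as soon as its weight exceeds $1/2$. This gives at most $2\phi(H)+1\le3N/q^2$ blocks.

Since $x^q\le q^qe^{x-q}$ for $x\ge0$, (10) shows that $|X\triangle X'|$ has $L^q$ norm at most $q/a$ for each block. Resampling the block changes $Z$ by at most $4R|X\triangle X'|$. Apply Lemma 8 with the blocks as inputs and $D=4Rq/a$. With probability at least $1-\delta/7$,

$$\|Z-\mathrm EZ\|\le CR(\sqrt{Nq}+q)/c^2.$$

By (3), the constraints in $F$ contribute an error of at most $CR\sqrt{Nq\ln(q/c)}/c^2$, with the same probability. Proposition 1 completes the proof. ∎

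### D. Proof of Theorem 5

For a large absolute constant $C_1$, put

$$h=C_1\Lambda/c^2,\qquad\epsilon=Nh/n,\qquad\theta=\sqrt{10\epsilon}.$$

If $\epsilon>1$, the first bound of Proposition 2 suffices. Otherwise, split the constraints into three parts $I_1,I_2,I_3$, each of size at least $n/5$. We estimate $\sum_{i\in I_3}y_i\mathbf k_i$, and then rotate the roles of the parts. Below, "with high probability" means with failure probability at most $\delta/50$, which holds when $C_1$ is large enough.

**Step 1: a rough clustering.** Let $\widehat z$ maximize $\sum_{i\in I_1}t_iy_i(z')$, and call its classes *clusters*. Suppose $z'$ mislabels a set of pairs of $\nu\times\nu$ mass greater than $\epsilon$. Averaging (4) over the pairs shows that it scores at least as high as $z$ with probability at most

$$\big(1-\epsilon(1-e^{-c^2/2})\big)^{|I_1|}\le e^{-n\epsilon c^2/15}.$$

By a union bound, with high probability the pairs mislabeled by $\widehat z$ have mass at most $\epsilon$. This has two consequences.

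(a) A cluster $Q$ with $\nu(Q)\ge\theta$ has a *dominant class* holding at least $0.9$ of its mass. Indeed, if the largest class fraction is $\alpha$, the mislabeled pairs inside $Q$ have mass at least $(1-\alpha)\nu(Q)^2$.

(b) A class $A$ with $\nu(A)\ge5\theta$ is dominant in a cluster of mass at least $0.9\nu(A)$. The argument of (a), with classes and clusters exchanged, gives a cluster $Q$ with $\nu(Q\cap A)\ge0.9\nu(A)$. If another class dominated $Q$, the mislabeled mass would be at least $0.9\nu(Q)\nu(Q\cap A)>\epsilon$.

**Step 2: voting.** Keep a cluster if it contains $\mathbf x_i^2$ for at least $2\theta|I_2|$ indices $i\in I_2$. Since $\theta n\ge C_1\Lambda$, Chernoff bounds show that, with high probability, kept clusters have mass at least $\theta$ and all clusters of mass at least $4\theta$ are kept.

For a point $v$ and a kept cluster $Q$, consider the indices $i\in I_2$ with $\mathbf x_i^1=v$ and $\mathbf x_i^2\in Q$. If there are at least $h$ of them, declare $v$ *in* or *out* according to the sign of the sum of their $t_i$.

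Fix any $v$ and any cluster $Q$ of mass at least $\theta$. Given this set of indices, the $t_i$ are independent. By (a), their mean is at least $0.8$ if $v$ belongs to the dominant class of $Q$, and at most $-0.8$ otherwise. Hoeffding's inequality and a union bound over at most $N^2$ choices show that all declarations are correct with high probability. By a Chernoff bound, with high probability there are at least $h$ indices whenever $\nu(v)\nu(Q)\ge10h/n$.

**Step 3: unresolved pairs.** Call a pair *resolved* if, for some kept cluster, both members have a declaration and at least one is *in*. Its correct label is then known. Call $v$ *light for $A$* if $\nu(v)\nu(A)<12h/n$.

Pairs whose two classes both have mass below $5\theta$ have total mass at most $25K^2\theta^2$. Consider any other pair $(u,v)$. At the cost of a factor two, assume that the class $A$ of $u$ is at least as heavy as the class of $v$. By (b) and Step 2, the pair is resolved unless $u$ or $v$ is light for $A$.

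Each light $u$ contributes mass at most $\nu(u)K\nu(A)\le12Kh/n$. Each choice of $A$ and a light $v$ contributes at most $12h/n$. The unresolved pairs therefore have mass at most

$$25K^2\theta^2+48KNh/n\le300K^2\epsilon.$$

The part $I_3$ is independent of $I_1$ and $I_2$. With high probability it contains at most $600K^2Nh$ unresolved pairs. Use the inferred labels on resolved pairs and $t_i$ on the others. Condition on $I_1$, $I_2$ and the pairs of $I_3$, and apply (3). The error is at most $CRK\sqrt N\Lambda/c^2$.

Over the three rotations, the failure probability is at most $3(5\delta/50+\delta/7)<\delta$. Proposition 1 completes the proof. ∎

### E. Proof of Theorem 6

We combine the semidefinite certificate of Abbe et al. (2014) with the normalization by effective resistances of Spielman & Srivastava (2011).

Define $\widehat c,\widehat d,\widehat t_i$ from the estimated rates. Both $|\widehat c-c|$ and $|\widehat d-d|$ are at most $2\Delta\le c/2$. Hence

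$$\mathrm E[\widehat t_iy_i]\ge\frac{c-2\Delta}{c+2\Delta}\ge\frac13,\qquad|\mathrm E\widehat t_i-y_i|\le\frac{8\Delta}c. \tag{11}$$

Put $a=\widehat c^{\,2}/(80\Lambda)$. Starting from $G$, repeatedly delete an edge with $\rho_i>a$ in the current graph. By Kirchhoff's theorem, $\rho_i$ is the effective resistance of the edge, so this takes polynomial time. Let $F$ be the deleted set and $H=G-F$.

At most $N$ deletions remove a bridge, and these leave $\tau$ unchanged. Every other deletion multiplies $\tau$ by $1-\rho_i\le e^{-a}$. By (5), $a(|F|-N)\le N\ln(4/a)+a|F|/2$. Thus $|F|\le Cf$.

Let $\mathcal L_i$ be the Laplacian of edge $i$, let $\mathcal L=\sum_{i\in H}\mathcal L_i$, and put $A_i=\mathcal L^{\dagger/2}\mathcal L_i\mathcal L^{\dagger/2}$, where $\dagger$ denotes the pseudoinverse. Then $\|A_i\|=\rho_i\le a$ and $\sum_iA_i\preceq I$.

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $N\times N$ matrices with $\|S_i\|\le b$ and $\|\sum_i\mathrm ES_i^2\|\le V$ satisfy

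$$\Pr\Big(\lambda_{\min}\Big(\sum_iS_i\Big)\le-x\Big)\le N\exp\Big(-\frac{x^2/2}{V+bx/3}\Big).$$

Take $S_i=y_i(\widehat t_i-\mathrm E\widehat t_i)A_i$, $b=2a/\widehat c$, $V=a/\widehat c^{\,2}$ and $x=1/6$. The right side is at most $Ne^{-\Lambda}\le\delta/7$. Outside this event, (11) gives

$$\sum_{i\in H}\widehat t_iy_i\mathcal L_i\succeq\tfrac16\mathcal L. \tag{12}$$

Let $u_i,v_i$ be the endpoints of edge $i$. Maximize $\sum_{i\in H}\widehat t_iW_{u_iv_i}$ over positive semidefinite $W$ with unit diagonal, to additive accuracy $1/12$. Encode the classes as $z_u=\pm1$, and write $W_{uv}=z_uz_v\langle g_u,g_v\rangle$ with unit vectors $g_u$. By (12), the value of the feasible matrix $zz^\top$ exceeds that of $W$ by

$$\frac12\sum_{i\in H}\widehat t_iy_i\|g_{u_i}-g_{v_i}\|^2\ge\frac16\sum_{i\in H}(1-y_iW_{u_iv_i}).$$

Every term on the right is nonnegative. So the computed solution has $\operatorname{sign}W_{u_iv_i}=y_i$ for all $i\in H$.

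Use these labels on $H$ and $\widehat t_i$ on $F$. By Lemma 8 and (11), with further failure probability at most $\delta/7$,

$$\|\mathbf s-\mathbf s^*\|\le CR\big(\sqrt{q|F|}+\Delta|F|\big)/c.$$

Proposition 1 completes the proof. ∎

### F. Proof of Theorem 7

We first show that any well-hidden set of positive constraints forces an error in the model.

**Lemma 9.** *Assume the noise of Theorem 7. Let $E$ be a set of distinct pairs on at most $N-3$ points, all negative under some $K$-class assignment. Let $M$ be a random subset of $E$ of fixed size, each value of which is the set of positive pairs of $E$ under some $K$-class assignment. Suppose that, for an independent copy $M'$ and some $b>0$,*

$$\mathrm E\,e^{b|M\cap M'|}\le2,\qquad b|E|\le c^2n,\qquad b|M|\ge800.$$

*Then the conclusion of Theorem 7 holds with $b|M|$ in place of $L'$.*

*Proof.* On three unused points, form an *anchor pair*, which is negative in all our assignments, and a different *test pair*. Give the anchor pair the feature vector $R(\frac14,0)$, the pairs of $E$ the vector $R(\frac12,\frac12)$, and the test pair the vector $R(0,1)$. All other features are zero. Draw each pair of $E$ with probability $b/(40c^2n)$, and draw the anchor pair otherwise.

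**Step 1: sensitivity of the model.** Let $\alpha$ be the fraction of sampled pairs in $E$, and $\eta$ the fraction that are positive. Assume for now that $\alpha\le1/2$. Put $g=\gamma/R^2$ and write $-R\lambda_{\mathbf s^*}=(4x+s,\,s)$. Then $p(-1|\text{test pair})=\sigma(s)$, and the optimality conditions of (2) become

$$16gx=(1-\alpha)\sigma(-x-s/4),\qquad\eta=\alpha\sigma(-2x-s)-2gs.$$

The first equation defines a smooth function $x(s)>0$ with $-1/4<x'(s)<0$. Thus $T(s)=2x(s)+s$ has derivative in $(1/2,1)$. The second equation reads $\eta=\psi(s)$, where $\psi(s)=\alpha\sigma(-T(s))-2gs$ is strictly decreasing.

For $s\ge-1$, we have $e^{-x-s/4}\le3\sigma(-x-s/4)\le96gx$. Consequently,

$$e^{-T(s)}\le96g\,xe^{-x}e^{3/4}\le96g,\qquad|\psi'(s)|\le\tfrac12e^{-T(s)}+2g\le50g.$$

Let $s_\eta$ solve $\psi(s)=\eta$. Since $\psi(0)\ge0$, we have $s_0\ge0$. Then $2gs_0\le48g$, so $s_0\le24$. The bound on $\psi'$ gives $s_\eta\le s_0-\min\{1,\eta/(50g)\}$. Therefore

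$$\sigma(s_0)-\sigma(s_\eta)\ge\sigma'(24)\min\{1,\eta/(50g)\}. \tag{13}$$

**Step 2: testing.** Let $P_0$ be the law of the observations when all pairs of $E$ are negative. Let $P_M$ be their law when the positive set is $M$, and let $P_1$ be the average of $P_M$ over $M$. The $\chi^2$ divergence between the two noisy label distributions is $4c^2/(1-c^2)$. Hence

$$\mathrm E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\mathrm E\Big(1+\frac{b|M\cap M'|}{40c^2n}\cdot\frac{4c^2}{1-c^2}\Big)^n\le\mathrm E\,e^{b|M\cap M'|}\le2. \tag{14}$$

Under $P_M$, the count $n\eta$ is binomial with mean $\mu=b|M|/(40c^2)\ge80$. Chebyshev's inequality gives $\Pr(n\eta<\mu/2)\le1/20$, and Markov's inequality gives $\Pr(\alpha>1/2)\le1/20$. So with probability at least $9/10$, the gap in (13) is at least $2\varepsilon$, where

$$\varepsilon=\tfrac12\sigma'(24)\min\{1,\mu/(100gn)\}.$$

For every sample, let $p^0$ be the value of $p(-1|\text{test pair})$ when all sampled pairs are labeled negative. It depends only on the sampled pairs, and it equals $\sigma(s_0)$ when $\alpha\le1/2$. Let $\mathcal A$ be the event $|\widehat p(-1|\text{test pair})-p^0|\ge\varepsilon$.

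Suppose a learner had error below $\varepsilon$ with probability greater than $4/5$ under every assignment. Then $P_0(\mathcal A)<1/5$ and $P_1(\mathcal A)>7/10$. But (14) and the Cauchy–Schwarz inequality give $P_1(\mathcal A)\le\sqrt{2/5}<7/10$, a contradiction. ∎

**Two classes.** Let $r=\lfloor L/2\rfloor$, and let $E$ consist of $r^2$ disjoint pairs, arranged in $r$ groups of size $r$. This uses at most $N/2\le N-3$ points. Every subset of $E$ is the positive set of a two-class assignment.

Form $M$ by choosing one pair uniformly and independently from each group, and take $b=1/2$. The overlap $|M\cap M'|$ is binomial with parameters $r$ and $1/r$. Hence $\mathrm E\,e^{b|M\cap M'|}\le\exp(e^{1/2}-1)<2$. Also $b|E|\le L^2\le c^2n$, and $b|M|\ge L/8\ge800$ when $L_0$ is large. Lemma 9 gives the claim.

**Three or more classes.** Let $v=\lceil\exp((\ln L)^{2/3})\rceil$. By Behrend (1946), there is a set $A\subseteq\{1,\dots,v\}$ with no nontrivial three-term arithmetic progression and with size $r\ge ve^{-C\sqrt{\ln v}}$. After discarding elements, we may assume $r\le v/2$.

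Let $E_1$ be the bipartite graph between two copies of $\{1,\dots,3v\}$ formed by the matchings

$$Q_x=\{(x+a,\,x+2a):a\in A\},\qquad x=1,\dots,v.$$

These matchings are edge-disjoint, since an edge $(u,w)$ determines $x=2u-w$. Each is *induced*, meaning that its endpoints span no other edge. Indeed, if $a,a'\in A$ and $(x+a,x+2a')$ is an edge, then $2a'-a\in A$, which forces $a=a'$. This is the construction of Ruzsa & Szemerédi (1978).

Let $E_j$ be the bipartite graph between two copies of $\{1,\dots,3v\}^j$ in which two tuples are adjacent when they are adjacent in $E_1$ in every coordinate. We identify its edges with $E_1\times E_{j-1}$, where $E_0$ is a single edge. Define random sets $M_j\subseteq E_j$ recursively by

$$M_0=E_0,\qquad M_j=\bigcup_{i\in Q_x}\{i\}\times M_{j-1}^{(i)}.$$

Here $x$ is uniform, and the $M_{j-1}^{(i)}$ are independent copies of $M_{j-1}$.

By induction, $M_j$ is an induced matching of size $r^j$. If a left endpoint and a right endpoint of $M_j$ are adjacent, their first coordinates belong to the same edge $i\in Q_x$. Their remaining coordinates then belong to the same edge of $M_{j-1}^{(i)}$.

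Assign the left side to class 1 and the right side to class 2, so that every edge is negative. Moving the endpoints of $M_j$ to class 3 makes exactly the edges of $M_j$ positive.

Take $b=1/(2r)$, and let $\zeta_j=\mathrm E\,e^{b|M_j\cap M_j'|}$. Two copies are disjoint unless they choose the same $x$. In that case, their overlap is a sum of $r$ independent overlaps at level $j-1$. Thus

$$\zeta_0=e^b\le1+\frac1r,\qquad\zeta_j=1+\frac{\zeta_{j-1}^{\,r}-1}v.$$

If $\zeta_{j-1}\le1+1/r$, then $\zeta_j\le1+(e-1)/v\le1+1/r$. So $\zeta_j\le2$ at every level.

Let $\ell$ be the largest integer with $(3v)^\ell\le L/4$, and set $E=E_\ell$ and $M=M_\ell$. The graph uses at most $L/2\le N-3$ points, and $b|E|\le(rv)^\ell\le L^2\le c^2n$. Since $\ell\le(\ln L)^{1/3}$ and $(3v)^{\ell+1}>L/4$,

$$b|M|=\frac{r^{\ell-1}}2\ge\frac L{72v^2}\Big(\frac r{3v}\Big)^\ell\ge Le^{-C(\ln L)^{2/3}}.$$

This is at least $800$ when $L_0$ is large. Lemma 9 completes the proof. ∎
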